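\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\ins}[1]{\mathrm{#1}}

\title{Polynomial, exponential and uncomputable forecast horizons\\ for energy storage with a minimum switching time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far ahead an energy store may have to look in order to operate exactly optimally on its first day, when each day's prices come from a finite menu of positive, piecewise constant tariffs. The store has round-trip losses and no leakage, and all data are rational. There are three regimes. With no switching time, a finite forecast horizon is at most quadratic in the numerical size of the menu. With a positive minimum switching time and equal power ratings, the longest finite horizon is exponential in a power of that size. With a positive switching time and unequal ratings, it has no computable bound, and it is undecidable whether a finite horizon exists. The lower bounds need only two tariffs and five prices, and they hold even though every optimal strategy fills the store each noon and empties it each midnight.
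\end{abstract}

\section{Introduction}
An electricity store is built to run for decades, but its operator can predict prices for only a few days. Planning therefore relies on the expectation that sufficiently distant prices do not affect today's decision. A look-ahead which guarantees this is called a forecast horizon.

For convex costs, forecast horizons are well understood. Cruise, Flatley, Gibbens and Zachary \cite{CFGZ} give a Lagrangian algorithm which finds them as it runs. For a price-taking store, Prat, Lusby, Morales, Pineda and Pinson \cite{Prat} show that a forecast is long enough exactly when the two extreme terminal levels admit the same initial decision, and they give an example with no finite horizon. A familiar sufficient condition, also reviewed in \cite{Prat}, is that the store should both fill and empty. Neither paper allows for a delay between charging and discharging.

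Flatley, MacKay and Waterson \cite{FMW} extend the Lagrangian method to continuous time and non-convex running costs, keeping its localization in time. They then introduce a \emph{minimum switching time}, for which the store must stand idle between its two modes. They observe that their algorithm fails under this constraint, and leave open whether another method has similar localization properties. They identify the choice of a reference price as the main difficulty, and suggest that full charge and discharge cycles localize that choice \cite[Section 4.1]{FMW}.

In this paper, we find out how far localization extends to their switching model, for stores with round-trip losses and no leakage. Since a horizon need not exist even without a switching time, we ask how long it can be when it does exist. We let each day's prices range over a finite menu. Restricting the possible futures is customary in the theory of forecast horizons \cite{BS,CHS}, where it can shorten horizons considerably \cite{DGNS}. For rational data, the answer is polynomial if there is no switching time, exponential if there is one and the two power ratings agree, and uncomputable otherwise. In the last case there is also no algorithm which tests whether a given forecast is long enough. Our examples have a reference price which is known in advance, and they cycle fully every day. Hence neither property localizes the optimal strategy.

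The closest results of this type concern look-ahead in abstract games. Klein and Zimmermann \cite{KZ} prove tight exponential bounds for finite automata, and Fridman, L\"oding and Zimmermann \cite{FLZ} obtain undecidability and non-elementary bounds for pushdown automata. From \cite{KZ} we borrow a family of exponentially long words, and the device of making the first move a bet on a later letter. Letting a nondeterministic automaton search for errors in a purported computation is a standard technique. Holding a counter in a geometrically small quantity, and rescaling that quantity by means of energy bounds, are ideas from weighted timed automata \cite{BFLMS,BLM}. In all of those settings the transition graph may be chosen freely. Our task is different in two ways. Firstly, the store is fixed, and the computation must be induced through prices alone. Secondly, for the upper bound, a non-convex problem in continuous time must be reduced exactly to a finite one.

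The rest of this section sets out the model, and Section 2 states the results. Section 3 builds the tariffs and proves the lower bounds, while Section 4 proves the upper bounds. Section 5 illustrates the mechanism and Section 6 concludes.

\subsection{The storage model}
We use the model of \cite[Section 4]{FMW} with no leakage. A \emph{store} has a capacity $M>0$, power ratings $q^+,q^->0$, a switching time $\tau\geq0$ and efficiency weights $w_1\geq1\geq w_2>0$. \emph{Throughout, these numbers are rational and $w_2<w_1$.} We write $r=q^-/q^+$.

A strategy is a piecewise continuous function $q:[0,T]\to[-q^-,q^+]$, which we take to vanish at its discontinuities. Its level is $\ell(t)=\int_0^tq$. It is \emph{admissible} if $0\leq\ell\leq M$, $\ell(T)=0$ and
\begin{equation}\label{switch}
q(t)q(s)\geq0\qquad\text{whenever }|t-s|<\tau .
\end{equation}
Given a price function $p$, its cost is
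\[
C[q]=\int_0^Tw(q(t))\,p(t)\,q(t)\,dt,
\]
where $w(x)=w_1$ for $x\geq0$ and $w(x)=w_2$ for $x<0$. Its profit is $-C[q]$. An \emph{optimal} strategy is an admissible strategy of least cost.

A \emph{menu} $\mathcal P$ is a non-empty finite set of \emph{tariffs}. These are positive, piecewise constant price functions on a common day $[0,D)$. We require $D$, the prices and the times at which they change to be rational. The \emph{size} of $\mathcal P$ is the least integer $K$ such that all these numbers lie in $k^{-1}\Z\cap[0,K]$ for a single positive integer $k\leq K$. Thus a day consists of at most $K^2$ equal settlement periods. A word of $n\geq1$ tariffs is a \emph{scenario}, and defines a price function with $T=nD$.

\begin{defn}[Conclusive forecasts and the forecast horizon]
A non-empty word $\su$ over $\mathcal P$ is a \emph{conclusive} forecast if a single strategy on $[0,D]$ extends to an optimal strategy in every scenario which begins with $\su$. The \emph{forecast horizon} $H(\mathcal P)$ is the least $n$ such that all forecasts of length $n$ are conclusive, and is $\infty$ if there is no such $n$.
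\end{defn}

Every extension of a conclusive forecast is conclusive. Only one of the optimal decisions has to survive, so a tie cannot by itself make a forecast inconclusive.

\section{Characterization of the longest forecast horizons}
Fix a store, and let $H^*(K)$ be the largest finite value of $H(\mathcal P)$ over the finitely many menus of size at most $K$. All constants may depend on the store. Call a menu \emph{cycling} if it has two tariffs, which together use at most five prices, and if in every scenario every optimal strategy is full at the middle and empty at the end of every day.

\begin{thm}[The three regimes]\label{main}
Consider any store as in Section 1.1.
\begin{enumerate}[(i)]
\item If $\tau=0$, then $H^*(K)=O(K^2)$.
\item If $\tau>0$ and $q^+=q^-$, then there are $c,c'>0$ such that $2^{K^{c}}\leq H^*(K)\leq2^{K^{c'}}$ for all large $K$.
\item If $\tau>0$ and $q^+\neq q^-$, then no computable function is an upper bound for $H^*$.
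\end{enumerate}
In cases (i) and (ii), an algorithm computes $H(\mathcal P)$, finite or not. In case (iii), it is undecidable whether $H(\mathcal P)$ is finite.

The lower bounds and the undecidability already hold for cycling menus. In case (iii), they hold with a suitable fixed $D$ and a bounded number of price changes per day.
\end{thm}

One might hope to do without a uniform bound, and simply read the forecast until it becomes conclusive. The next result shows that this moment cannot always be recognized.

\begin{thm}[No stopping test]\label{stop}
For every store as in Section 1.1 with $\tau>0$ and $q^+\neq q^-$, there is a single cycling menu whose set of conclusive forecasts is not recursively enumerable.
\end{thm}

\section{Construction of menus with long horizons}
We assume in this section that $\tau>0$. We first design short price patterns which perform arithmetic on the level of the store, and then assemble them into tariffs.

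\subsection{Preliminary results and definitions}
Fix rationals $w_2<\mu_-<\mu_+<w_1$ and $0<g<q^+\mu_-$. The \emph{reference price} $\mu(t)$ equals $\mu_-$ in the first half of each day and $\mu_+$ in the second. The price will be $1$, except on certain intervals called \emph{slots}:
\begin{equation}\label{prices}
p=\frac{\mu-g/q^+}{w_1}\ \text{ on a charging slot},\qquad
p=\frac{\mu+g/q^-}{w_2}\ \text{ on a discharging slot}.
\end{equation}
The \emph{gain} of a strategy is the integral of $(\mu-w(q)p)q$. The store \emph{uses} a slot when it operates there in the direction named. The integrand is then at most $g$, with equality exactly at full power. At all other times the integrand is at most $0$, with equality exactly when $q=0$.

Slots are grouped into \emph{blocks} of four kinds. Here time is measured from the start of the block, and $5h<\tau$ except in the first kind.
\begin{itemize}
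\item A \emph{single slot} $[0,h]$.
\item A \emph{fork}: a charging slot $[0,h]$ and a discharging slot $[h,2h]$.
\item A \emph{turn}: a slot $[0,h]$ and an opposite slot $[\tau,\tau+h]$.
\item An \emph{optional turn}: a slot $[0,h]$, an opposite slot $[\tau,\tau+3h]$, and a slot $[\tau+3h,\tau+5h]$ in the original direction.
\end{itemize}

\begin{lemma}\label{blocks}
Subject to the power ratings and (\ref{switch}), the gain over a block is maximized exactly by using the following sets at full power and being idle elsewhere:
\begin{enumerate}[(a)]
\item for a single slot, the whole slot;
\item for a fork, either one of the two slots;
\item for a turn, $[0,s]\cup[\tau+s,\tau+h]$ for any $s\in[0,h]$;
\item for an optional turn, either the first and third slots, or $[0,s]\cup[\tau+s,\tau+3h]$ for any $s\in[0,h]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear, and (b) holds because the slots of a fork cannot both be used. For (c), let $s$ be the supremum of the times at which the first slot is used, or $0$ if there are none. By (\ref{switch}), the second slot is not used before $\tau+s$. The gain is therefore at most $gs+g(h-s)=gh$, with equality exactly as stated. In (d), the second and third slots cannot both be used. If the second is unused, the gain is at most $gh+2gh$. If the third is unused, the argument for (c) gives the same bound $gs+g(3h-s)$. The cases of equality are those listed.
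\end{proof}

Consecutive blocks will be at least $\tau$ apart, so any choice of maximizers satisfies (\ref{switch}). At each noon we center a turn which begins with charging. At each midnight we center a turn which begins with discharging; at times $0$ and $T$ this is cut down to a single slot. Call an admissible strategy \emph{perfect} if it maximizes the gain on every block, is idle between blocks, is full at every noon and is empty at every midnight.

\begin{lemma}\label{perfect}
If a scenario has a perfect strategy, then its optimal strategies are exactly its perfect strategies.
\end{lemma}
\begin{proof}
For an admissible strategy over $n$ days, integration of $\mu q$ over each half day gives
\[
-C[q]=\int_0^T\big(\mu-w(q)p\big)q\,dt+(\mu_+-\mu_-)\sum_{i=1}^n\Big(\ell(iD-D/2)-\ell(iD)\Big).
\]
The right side is at most the sum of the maximal block gains plus $(\mu_+-\mu_-)nM$. Equality holds exactly for perfect strategies.
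\end{proof}

This is the argument of \cite[Proposition 2.1]{FMW}, and $\mu$ is a reference price in the sense of that result. It is the same in every scenario.

A \emph{routine} is a finite list of the following instructions, with rational parameters. They act nondeterministically on a real number $x$.
\begin{itemize}
\item $\ins{add}(d)$ replaces $x$ by $x+d$, and $\ins{opt}(d)$ replaces it by either $x$ or $x+d$.
\item $\ins{test}(\leq d)$ and $\ins{test}(\geq d)$ discard $x$ unless it satisfies the inequality.
\item $\ins{top}(\kappa)$, for $\kappa>0$, has two alternatives. It replaces $x$ by $x+3\kappa$, provided that $x+3\kappa\leq0$; or by
\begin{equation}\label{top}
x-3r\kappa+(1+r)c,\qquad\text{for any }c\in[0,\kappa]\text{ with }x+c\leq0 .
\end{equation}
\item $\ins{bottom}(\kappa)$ is the mirror image of $\ins{top}(\kappa)$ under $x\mapsto-x$, with $1/r$ in place of $r$.
\end{itemize}

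\begin{lemma}\label{implement}
Take a routine and a bound $B\geq1$. Let $\varepsilon>0$ be rational, and at most a suitable constant divided by the sum of $B$ and the absolute values of the parameters. Then there is a list of blocks, at most three per instruction, with the following property. For $|x|\leq B$, the gain-maximizing strategies which start at level $M/2+\varepsilon x$ and stay in $[0,M]$ end at exactly the levels $M/2+\varepsilon y$, where $y$ is an output of the routine on input $x$.
\end{lemma}
\begin{proof}
By ``charge $E$'' or ``discharge $E$'' we mean a single slot whose full use moves the level by $E$. Such a slot implements $\ins{add}$. A fork changes the level by $q^+h$ or $-q^-h$. Taking $(q^++q^-)h=\varepsilon|d|$, and cancelling the appropriate outcome with a single slot, gives $\ins{opt}(d)$.

For $\ins{test}(\leq d)$, charge and then discharge $M/2-\varepsilon d$. The peak level is $M+\varepsilon(x-d)$, which is allowed exactly when $x\leq d$. For $\ins{top}(\kappa)$, charge $M/2$, insert an optional turn which begins with charging and has $q^+h=\varepsilon\kappa$, and discharge $M/2$. By Lemma~\ref{blocks}(d), within the optional turn the store either charges $3\varepsilon\kappa$, or charges $\varepsilon c=q^+s$ and then discharges $\varepsilon r(3\kappa-c)$. The capacity $M$ supplies the two provisos. The remaining instructions are mirror images of these.

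The bound on $\varepsilon$ ensures that $5h<\tau$ where required, and that no other capacity constraint is reached.
\end{proof}

A \emph{piece} is the set of $(x,y)\in I\times J$ which satisfy one of the conditions
\begin{gather*}
\text{type 0: } y=x+d,\qquad\text{type 1: } y\leq d-rx,\qquad\text{type 2: } y\geq d-x/r,\\
\text{type 3: } y\geq d-rx,\qquad\text{type 4: } y\leq d-x/r.
\end{gather*}
Here $d$ is rational, and $I,J$ are compact intervals, possibly points, with rational ends. A box $I\times J$ is a piece of type 1, with $d$ large.

\begin{lemma}\label{pieces}
Every finite union of pieces of types 0, 1 and 2 in $[-N,N]^2$, with $N$ a positive rational, is the input--output relation of a routine on the inputs $[-N,N]$. The routine has a bounded number of instructions per piece.
\end{lemma}
\begin{proof}
Put $B=4N$. It suffices to show that any non-empty piece $P\subset[-B,B]^2$ can be applied \emph{optionally}. By this we mean that some routine, on the inputs $[-B,B]$, has as its relation the union of $P$ and the identity. Indeed, add $3N$ to the outputs of all the given pieces, and apply the resulting pieces optionally, one after another. Their inputs lie in $[-N,N]$ and their outputs in $[2N,4N]$, so at most one acts. Finish with $\ins{test}(\geq2N)$ and $\ins{add}(-3N)$.

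\emph{Type 0.} Write $P=\{(x,x+d):l\leq x\leq l'\}$, so that $|d|\leq2B$. Use the routine
\begin{align*}
&\ins{opt}(5B),\ \ins{test}(\leq5B+l'),\\
&\ins{opt}(-10B),\ \ins{test}(\leq B),\ \ins{test}(\geq l-5B),\\
&\ins{opt}(5B+d),\ \ins{test}(\leq B),\ \ins{test}(\geq-B).
\end{align*}
The value $x$ itself survives each line. The only other survivor is $x+5B$ after the first line, if $x\leq l'$. It is $x-5B$ after the second line and $x+d$ after the third, if $l\leq x\leq l'$. This proves the lemma for unions of pieces of type 0, which we may now use as subroutines.

\emph{Type 1.} Let $P=\{(x,y)\in I\times J:y\leq d-rx\}$ with $I,J\subset[-B,B]$. Put
\[
E=2B+|d|,\qquad\kappa=2E,\qquad A=(5+3r)\kappa,\qquad d'=rE-3r\kappa-d .
\]
The routine has three stages. The first and last are unions of pieces of type 0 in $[-2A,2A]^2$.
\begin{enumerate}
\item Replace $x\in[-B,B]$ by $x-A$, or alternatively, if $x\in I$, by $x-E$.
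\item Apply $\ins{top}(\kappa)$, and call the result $z$.
\item Output $z+A-3\kappa$ if it lies in $[-B,B]$, or $z-d'$ if it lies in $J$.
\end{enumerate}
The values of $z$ which arise from $x-A$, and those accepted by the first rule of stage 3, are at most $B-A+3\kappa<-(1+3r)\kappa$. The values which arise from $x-E$, and those accepted by the second rule, are at least $-(1+3r)\kappa$. Hence the two branches do not mix.

From $x-A$, the first alternative of $\ins{top}$ is available and leads to the output $x$. The second gives $z\leq B-A+\kappa$, so $z+A-3\kappa<-B$ and the value is discarded.

From $x-E\in[-\kappa,0)$, only (\ref{top}) is available, with $c\in[0,E-x]$. Then $z-d'$ ranges over
\[
[\,x+d-(1+r)E,\ d-rx\,].
\]
The left end is at most $-B$. The outputs are therefore exactly those $y\in J$ with $y\leq d-rx$.

\emph{Type 2.} This is the mirror image of type 1, with $\ins{bottom}$ in place of $\ins{top}$.
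\end{proof}

\subsection{The tariffs}
The turns at noon and midnight supply the two missing types of piece. Let $N$ be a positive integer, and let $R_\sa,R_\sbb\subset[0,N]^2$ each be a union of at most $m\geq1$ pieces of any type. A \emph{path} for a word $\su_1\cdots\su_n$ over $\{\sa,\sbb\}$ is a sequence $x_0,\ldots,x_n$ with $x_0=N$, $x_n=0$ and $(x_{i-1},x_i)\in R_{\su_i}$ for all $i$.

\begin{prop}[Simulation by tariffs]\label{sim}
One can compute a menu $\{\sa,\sbb\}$ with the following properties. In each scenario, every perfect strategy determines a path, and its first day determines $x_1$. Conversely, every path comes from a perfect strategy, whose first day can be chosen to depend only on $\su_1$ and $x_1$.

The day length, and a bound on the number of price changes, depend only on $m$ and the store. If the constants defining the pieces are integers, the size of the menu is bounded by a polynomial in $m$, $N$ and their largest absolute value.
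\end{prop}
\begin{proof}
Let $R$ be one of the two relations, with pieces $P_j$. Put $b_j=j(N+1)$ and $N'=(m+1)(N+1)$. We write $R$ as a relation $R'$ followed by a relation $R''$, passing through the disjoint intervals $[b_j,b_j+N]\subset[0,N']$.

If $P_j$ has type 0, 1 or 2, put $P_j+(0,b_j)$ in $R'$, and put the translation from $[b_j,b_j+N]$ to $[0,N]$ in $R''$. Otherwise put the reverse translation in $R'$, and $P_j+(b_j,0)$ in $R''$. Multiplying both coordinates by $-r$ changes types 0, 3, 4 into types 0, 1, 2 respectively. Lemma~\ref{pieces} therefore gives routines for $R'$ and for $-rR''$.

Choose one small $\varepsilon$ for both tariffs. Give the midnight turn the slot length $h=\varepsilon N/q^+$, and the noon turn the slot length $h'=\varepsilon N'/q^+$. The tariff consists of the following blocks. We claim that the levels of a perfect strategy are as shown, where $(x,z)\in R'$ and $(z,y)\in R''$.
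\begin{center}
\begin{tabular}{ll}
Blocks & Level afterwards\\ \hline
second slot of the midnight turn & $\varepsilon x$\\
charge $M/2$ & $M/2+\varepsilon x$\\
routine for $R'$ & $M/2+\varepsilon z$\\
charge $M/2-\varepsilon N'$ & $M-\varepsilon(N'-z)$\\
noon turn & $M-\varepsilon rz$\\
discharge $M/2$ & $M/2-\varepsilon rz$\\
routine for $-rR''$ & $M/2-\varepsilon ry$\\
discharge $M/2-\varepsilon rN$ & $\varepsilon r(N-y)$\\
first slot of the midnight turn & $0$
\end{tabular}
\end{center}
The first row defines $x\in[0,N]$. By Lemma~\ref{implement}, only the turns need checking.

The store is full at noon exactly when the parameter $s$ of Lemma~\ref{blocks}(c) satisfies $q^+s=\varepsilon(N'-z)$. This value lies in $[0,h']$, and the store then discharges $q^-(h'-s)=\varepsilon rz$. Likewise, the store is empty at midnight exactly when $q^-s=\varepsilon r(N-y)$. This value lies in $[0,h]$, and the store then charges $q^+(h-s)=\varepsilon y$. So each day's $y$ is the next day's $x$.

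The single slots at the two ends of the scenario must be used in full. This says that $x=N$ on the first day and $y=0$ on the last. Hence a perfect strategy gives a path. Conversely, given a path, we may choose maximizers which realize the table separately on each day. They fit together at midnight by the calculation above, and form a perfect strategy.

There are $O(m)$ blocks, each of length bounded in terms of the store. Take $D$ to be a sufficiently large fixed integer multiple of $m$. Leave gaps of exactly $\tau$, except for one longer gap in each half day. Finally, suppose that the pieces have integer constants. The explicit parameters in Lemma~\ref{pieces} then have polynomial magnitude, and a common denominator which depends only on $r$. So $1/\varepsilon$ can be a polynomially bounded integer, and all slot ends are multiples of $\varepsilon$ divided by a fixed integer.
\end{proof}

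\subsection{The lower bounds}
\begin{defn}[Monitors]
A \emph{monitor} over a finite alphabet $\Sigma$ is a nondeterministic finite automaton with a register $\xi\in[0,1]$ and a distinguished \emph{alarm} state. It has finitely many initial configurations, each consisting of a non-alarm state and a rational register value. Each transition reads a letter, may require $\xi$ to lie in a closed rational interval, and chooses a new value $\xi'\in[0,1]$ subject to one of
\[
\xi'=\xi,\qquad\xi'\leq\lambda\xi,\qquad\xi'\geq\lambda\xi,\qquad\text{where }\lambda\in\{r,1/r\}.
\]
A word is \emph{quiet} if no run on any of its prefixes reaches the alarm state.
\end{defn}

Transitions have $\xi'=\xi$ unless we say otherwise.

\begin{prop}\label{monitor}
Given a monitor, let $L\leq\infty$ be the supremum of the lengths of its quiet words, and let $\beta=\lceil\log_2(|\Sigma|+2)\rceil$. One can compute a cycling menu $\mathcal P$ such that $H(\mathcal P)=\infty$ if $L=\infty$, and otherwise
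\[
2+\beta L<H(\mathcal P)\leq2+\beta(L+1).
\]
\end{prop}
\begin{proof}
Add two \emph{special} letters $\sharp,\flat$ and two states $Z_\sharp,Z_\flat$. Each new state loops on $\Sigma$ and moves to the alarm state on its own special letter. The alarm state loops on every letter. There are no other transitions on special letters.

Fix a map from $\{\sa,\sbb\}^\beta$ onto $\Sigma\cup\{\sharp,\flat\}$. Make the monitor read words over $\{\sa,\sbb\}$ in groups of $\beta$: it records the unfinished group in its state, and takes an original transition when the group is complete. Number the resulting states $1,\ldots,n_0$, and put $N=4n_0+4$.

Represent the configuration $(j,\xi)$ by either of the points $4j+\xi$ and $4j+3-\xi$. Let transitions with $\xi'=\xi$ keep the form of representation, and let the others exchange the two forms. Each transition then becomes two pieces, one for each form of its input. For example, if $x=4j+\xi$ and $y=4j'+3-\xi'$, then $\xi'\leq\lambda\xi$ reads $y\geq4j'+3-\lambda(x-4j)$. Let $R_\sa$ and $R_\sbb$ contain the pieces for the transitions on $\sa$ and $\sbb$ respectively. Add to both relations:
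\begin{itemize}
\item the pairs $(N,1)$ and $(N,2)$, and the box $[1,N]\times\{0\}$;
\item pairs leading from $1$ to each initial configuration and to $(Z_\sharp,0)$;
\item a pair leading from $2$ to $(Z_\flat,0)$.
\end{itemize}
Let $\mathcal P$ be the menu of Proposition~\ref{sim}.

A one-day scenario has the path $N,0$. Since $0$ has no successor, a path for $n\geq2$ days has $x_1\in\{1,2\}$, and follows a run of the monitor on days $3,\ldots,n-1$. Decode the complete groups among these days. By construction:
\begin{enumerate}[(a)]
\item there is a path with $x_1=1$, unless the first special letter is $\flat$ and the word before it is quiet;
\item there is a path with $x_1=2$, unless the first special letter is $\sharp$.
\end{enumerate}
In the excepted cases there is no such path. The two exceptions exclude each other, so every scenario has a path. By Lemma~\ref{perfect}, the optimal strategies are the perfect ones, and the menu is cycling.

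Consider the forecast consisting of $\sa\sa$ and a code for a quiet word. Extending it by a code for $\sharp$ and one more day forces $x_1=1$. Doing the same with $\flat$ forces $x_1=2$. The forecast is therefore inconclusive, which gives the lower bound.

If $L<\infty$, take a forecast of length $2+\beta(L+1)$ and decode its $L+1$ letters. Choose $x_1=2$ if they include a special letter and the first one is $\flat$. Otherwise either the first special letter is $\sharp$, or the letters form a word over $\Sigma$ which is not quiet, and we choose $x_1=1$. By (a) and (b), the choice extends to a path in every scenario which begins with the forecast.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}(ii)]
We use the words of \cite[Theorem 3.1]{KZ}. Let $\Sigma=\{1,\ldots,n\}$. The initial state, with $\xi=0$, loops on every letter and may move to state $i$ on the letter $i$. State $i$ loops on smaller letters, and moves to the alarm state on $i$.

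A word is quiet exactly when any two equal letters have a larger letter between them. The largest letter of a quiet word occurs only once, and splitting the word there shows by induction that $L=2^n-1$. There are polynomially many pieces. As $r=1$, their constants are polynomially bounded integers. The menu therefore has size polynomial in $n$, and its horizon is finite and exceeds $2^n$. Since $H^*$ is non-decreasing, the bound follows.
\end{proof}

A \emph{two-counter machine} has finitely many labels and two non-negative integer counters $c_1,c_2$. A move leads from one label to another and performs one operation: $\ins{inc}_j$, $\ins{dec}_j$ (legal if $c_j\geq1$) or $\ins{zero}_j$ (legal if $c_j=0$). The halting label has no move. Every other label has either one $\ins{inc}_j$ move, or one $\ins{dec}_j$ move and one $\ins{zero}_j$ move. By Minsky's theorem \cite[Chapter 14]{Min}, there is such a machine for which the set of $n$ such that it halts from the counters $(n,0)$ is recursively enumerable but not decidable. We fix this machine.

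\begin{proof}[Proof of Theorem~\ref{main} in case (iii)]
Put $\theta=\min(r,1/r)<1$, and let $\Sigma$ be the set of moves. The monitor for the input $n$ has five components, each with its own initial configuration.

One component keeps track of the label. It raises the alarm on any move which does not start at the current label. For each counter $j$ there are two further components, each with a single state and with initial register $\theta^{c_j}$.
\begin{itemize}
\item The \emph{lower} component has $\xi'\leq\theta\xi$ on $\ins{inc}_j$ and $\xi'\leq\xi/\theta$ on $\ins{dec}_j$. It may raise the alarm on $\ins{dec}_j$ if $\xi=1$.
\item The \emph{upper} component has $\xi'\geq\theta\xi$ on $\ins{inc}_j$ and $\xi'\geq\xi/\theta$ on $\ins{dec}_j$. It may raise the alarm on $\ins{zero}_j$ if $\xi\leq\theta$.
\end{itemize}
After a legal sequence of moves, every run of the lower component has $\xi\leq\theta^{c_j}$, every run of the upper component has $\xi\geq\theta^{c_j}$, and each has a run with equality. Hence the alarm can be raised on the next move if and only if that move is illegal. The quiet words are thus the initial segments of the computation, and $L$ is its running time.

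Let $\mathcal P_n$ be the menu of Proposition~\ref{monitor}. Then $H(\mathcal P_n)$ is finite exactly when the machine halts on $n$, so finiteness is undecidable. When finite, $H(\mathcal P_n)$ exceeds the running time. A computable bound on $H^*$, evaluated at the size of $\mathcal P_n$, would therefore decide halting. Finally, $n$ enters only through the initial register values. The number of pieces does not depend on $n$, and so neither do $D$ and the bound on the number of price changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stop}]
Give the machine a new initial label with two moves: a loop which performs $\ins{inc}_1$, and a move to the old initial label which performs $\ins{zero}_2$. Build the monitor above with both counters initially zero. Its quiet words are again the legal sequences of moves.

In the proof of Proposition~\ref{monitor}, also let the label component move to the alarm state on $\flat$ from every label except the halting one. Statement (b) is unchanged. The exception in (a) now applies only if the quiet word ends at the halting label. The menu is still cycling.

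Consider the forecast consisting of $\sa\sa$ and a code for $n$ loops followed by the move to the old initial label. If the machine does not halt on $n$, then $x_1=1$ is possible in every extension, and the forecast is conclusive. If it halts, append its computation. A further $\sharp$ forces $x_1=1$ and a further $\flat$ forces $x_1=2$, so the forecast is inconclusive. The non-halting inputs are not recursively enumerable, and the theorem follows.
\end{proof}

\section{Stores with computable horizons}
In this section $\mathcal P$ is any menu of size at most $K$. The letters $\sa,\sbb$ denote arbitrary tariffs, and $\su,\sv$ denote possibly empty words. Call a map $\pi$ on words a \emph{summary} if $\pi(\sbb\sv)$ is determined by $\sbb$ and $\pi(\sv)$. If a summary takes at most $S$ values, then each is attained on a word of length less than $S$, since we may delete the segment between two suffixes with equal values.

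\begin{lemma}\label{pump}
Suppose that for every inconclusive forecast $\sa\su$ there is a summary $\pi$, with at most $S$ values, such that $\sa\su'$ is inconclusive whenever $\pi(\su')=\pi(\su)$. Then $H(\mathcal P)\leq S+1$ or $H(\mathcal P)=\infty$.
\end{lemma}
\begin{proof}
If $H(\mathcal P)>S+1$, there is an inconclusive $\sa\su$ with $|\su|=S$. Two of the $S+1$ suffixes of $\su$ have the same value of $\pi$. Repeating the segment between them leaves $\pi(\su)$ unchanged, and gives arbitrarily long inconclusive forecasts.
\end{proof}

\subsection{A store with no switching time}
This case rests on the concavity which also underlies \cite{CFGZ,Prat}.

\begin{proof}[Proof of Theorem~\ref{main} in case (i)]
Divide time into settlement periods of length $1/k$. Choose the unit of energy so that $M$, $q^+/k$ and $q^-/k$ are integers and $M=O(K)$. The least cost $c(z)$ of a net inflow $z$ in one period is convex on an interval with integer ends, and linear on each side of $0$.

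Let $V_\su(x)$ be the best profit over $\su$, starting from level $x\in[0,M]$ and ending empty, or $-\infty$ if this is infeasible. It is concave, piecewise linear on its domain, and finite at $0$. For real $\lambda$, let $[A_\lambda(\su),B_\lambda(\su)]$ be the set of maximizers of $V_\su(x)-\lambda x$. For the empty word this is $\{0\}$. Placing one period in front of a value function $V$ changes $V(x)-\lambda x$ into
\[
\max_z\Big\{\big[V(x+z)-\lambda(x+z)\big]+\big[\lambda z-c(z)\big]\Big\}.
\]
The second bracket is maximized on an interval $[z^-,z^+]$ with integer ends. The new endpoints are therefore the projections of $A_\lambda-z^+$ and $B_\lambda-z^-$ onto $[0,M]$. Hence $A_\lambda$ and $B_\lambda$ are summaries with values in $\{0,\ldots,M\}$.

Let $f_\sa(x)$ be the best first-day profit with final level $x$, which is also concave and piecewise linear. The optimal levels at time $D$ in the scenario $\sa\su$ form the compact interval $O(\sa\su)$ of maximizers of $f_\sa+V_\su$. The forecast $\sa\su$ is inconclusive exactly when the intervals $O(\sa\su\sv)$ have no common point. In that case some $O(\sa\su\sv)$ lies strictly to the left of some $O(\sa\su\sv')$.

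Choose $x$ strictly between these intervals at which $f_\sa$ is differentiable, and put $\lambda=-f_\sa'(x)$. For any word $\su'$, comparison of one-sided derivatives at $x$ gives
\[
\max O(\sa\su')<x\iff B_\lambda(\su')<x,\qquad
\min O(\sa\su')>x\iff A_\lambda(\su')>x .
\]
(If $V_{\su'}(x)=-\infty$, both sides of the first equivalence hold and both sides of the second fail.) Lemma~\ref{pump} applies with $\pi(\su')=(B_\lambda(\su'\sv),A_\lambda(\su'\sv'))$. So a finite horizon is at most $(M+1)^2+1$.

The words $\sv,\sv'$ may be taken to have length at most $M$. Conclusiveness is therefore decided by finitely many linear programs. Testing all forecasts up to the bound just found determines $H(\mathcal P)$.
\end{proof}

\subsection{A store with equal power ratings}
Now let $\tau>0$ and $q^+=q^-$. Choose units in which both ratings are $1$, the numbers $\tau,M,D$ are integers, and the price is constant on each \emph{cell} $(j-1,j)$. We can do so with these integers, and with the numerators and a common denominator of the unit costs $w_ip$, all bounded by a polynomial in $K$.

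Since $\tau\geq1$, an admissible strategy operates in at most one direction in each cell. Its cost is determined by its net inflows $z_j$ in the cells.

A \emph{pattern} is an increasing list of cells, each with a sign $\sigma_j$, in which consecutive entries of opposite sign have indices at least $\tau$ apart. Link two consecutive entries if they have opposite signs and their indices are exactly $\tau$ apart. This divides the list into \emph{chains}, some of which may be single entries. The \emph{polytope} of the pattern is defined by the capacity and end conditions at integer times, together with
\begin{equation}\label{poly}
z_j=0\ \text{off the pattern},\qquad\sigma_jz_j\geq0\ \text{on it},\qquad\sum_{j\in\Gamma}\sigma_jz_j\leq1\ \text{for each chain }\Gamma .
\end{equation}
The cost is linear on this polytope. Given one of its points, the \emph{packed} strategy operates at full power in cell $j$ during $(j-1+\phi_j-|z_j|,\ j-1+\phi_j)$. Here $\phi_j$ is the sum of the $|z_i|$ in the chain of $j$ with $i\leq j$.

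\begin{lemma}[Half-integrality]\label{half}
The inflows of an admissible strategy lie in the polytope of the pattern formed by the cells in which it operates. Every packed strategy is admissible. The vertices of each polytope have coordinates in $\frac12\Z$. These statements hold for any integer initial level, and the last remains true if further integer bounds are placed on the levels at integer times.
\end{lemma}
\begin{proof}
By (\ref{switch}), opposite operations take place in cells whose indices are at least $\tau$ apart. If they are exactly $\tau$ apart, then the operating times in the later cell, measured from the start of that cell, come no earlier than those in the earlier cell. Along a chain, these sets of relative times are thus ordered within $(0,1)$. Their total length is at most $1$, which gives (\ref{poly}).

Conversely, two entries of a pattern with opposite signs are either linked or at least $\tau+1$ apart. In both cases the packed strategy respects (\ref{switch}). Its level is monotone in each cell, so it also respects the capacity.

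At a vertex, hold the zero inflows at zero, and let $y_0,\ldots,y_n$ be the successive levels between the non-zero inflows. The ends $y_0,y_n$ are integers. A small perturbation of the non-integer $y_i$ is feasible in both directions provided that it preserves the tight chain constraints. Each of these has the form
\[
\pm y_i+\sum_{i<l<i'}c_ly_l\pm y_{i'}=1,\qquad c_l\in\{0,\pm2\},
\]
and the index ranges of different equations meet at most in an endpoint.

Suppose that an end variable of some equation is not an integer, and perturb it. An equation which contains it must contain a second non-integer variable with non-zero coefficient, which we adjust to compensate. If that variable is shared with another equation, continue in the same way. The process moves outwards, to the left and to the right, and so terminates. It produces a feasible segment through the vertex, which is impossible. Hence all end variables are integers.

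If now $2y_l\notin\Z$, then either $y_l$ has zero coefficient in every equation, or its one equation contains another non-integer interior variable with coefficient $\pm2$. Perturbing $y_l$ alone, or the pair, again gives a contradiction.
\end{proof}

Half-integral optima for each separate scenario are not enough, because we need a decision which is common to infinitely many scenarios. A \emph{state} is a pair $s=(x,e)\in[0,M]\times[-\tau,\tau]$. For $e\geq0$, a strategy \emph{passes through} $s$ if $\ell(D)=x$, it does not charge during $(D+e-\tau,D)$, and it does not discharge during $(D-\tau,D+e)$. For $e\leq0$, exchange the two modes and use $|e|$.

If two admissible strategies pass through the same state, then the first day of either can be joined to the remainder of the other. Let $O(\su)$ now denote the set of states through which some optimal strategy for $\su$ passes.

\begin{lemma}\label{grid}
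There is an absolute constant $m_0$ such that $\sa\su$ is conclusive if and only if some state in $m_0^{-1}\Z^2$ belongs to $O(\sa\su\sv)$ for every $\sv$.
\end{lemma}
\begin{proof}
Suppose that there is a common state. The first days of the corresponding optimal strategies all have the same profit, since otherwise one strategy could be improved by joining. Any one of these first days then serves for all $\sv$.

Conversely, suppose that one first-day strategy extends to an optimal $q_\sv$ for each $\sv$. Let $x^*$ be its level at time $D$. The patterns of the $q_\sv$ agree on the first day. Let $j$ be their last entry in that day. For a point $z$ of the polytope of any of these patterns, put
\[
s(z)=\big(\ell(D),\ \sigma_j(j-1+\phi_j+\tau-D)\big).
\]
If there is no such entry, or if $j\leq D-\tau$, take the second coordinate to be $0$ instead.

The packed strategy of $z$ passes through $s(z)$. In the exceptional cases it is idle on $(D-\tau,D)$. Otherwise its first-day operation ends by time $j-1+\phi_j$. Earlier entries of the opposite sign end by $j-\tau\leq D-\tau$, and later ones operate no sooner than $j-1+\phi_j+\tau$.

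The map $s$ is affine with integer coefficients, and depends only on the first-day inflows. In particular, all the $q_\sv$ give the same point $s^*$. Add the bounds $\lfloor x^*\rfloor\leq\ell(D)\leq\lfloor x^*\rfloor+1$ to the polytope of $q_\sv$, and let $Q_\sv$ be the image under $s$ of its face of least cost. Then $s^*\in Q_\sv\subset O(\sa\su\sv)$.

All the $Q_\sv$ lie in one unit square with integer corners. By Lemma~\ref{half}, each is the convex hull of some of the nine half-integer points of that square. Up to integer translation, there are only finitely many non-empty intersections of such hulls, and each contains a rational point. Take $m_0$ to be a common denominator for one point from each.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{main} in case (ii)]
Let $V_\su(x,e)$ be the best profit over $\su$ from level $x$, when discharging (if $e>0$) or charging (if $e<0$) is barred until time $|e|$. Put $\eta=1/(2m_0)$. For states $s\in\eta\Z^2$, define $U_\su(s)$ in the same way, but using only \emph{grid strategies}, which are constant and equal to $0$ or $\pm1$ between consecutive multiples of $\eta$. Lemma~\ref{half}, applied with the unit $1/m_0$, shows that $U_\su=V_\su$ on the states in $m_0^{-1}\Z^2$. The initial bar merely restricts the choice of pattern.

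Define the \emph{signature} of $\su$ to be the function $U_\su-U_\su(0,0)$. After one day, the level and remaining waiting time of a grid strategy again form a state in $\eta\Z^2$. By dynamic programming, $\sbb$ and the signature of $\su$ therefore determine the function $U_{\sbb\su}-U_\su(0,0)$. So the signature is a summary.

A state $s\in m_0^{-1}\Z^2$ lies in $O(\sa\su)$ exactly when some first-day strategy, meeting the conditions for passing through $s$ on $[0,D]$, has profit $U_{\sa\su}(0,0)-U_\su(s)$. This too depends only on $\sa$ and the signature of $\su$.

We next count signatures. Put $t_1=2\tau+M$. If $\su$ lasts for less than $t_1$, the finite values of $U_\su$ are polynomially bounded. Otherwise take two states $s,s'\in\eta\Z^2$. From $s$, the store can wait for $\tau$, discharge completely, and then be idle for at least $\tau$ until time $t_1$. In particular, $U_\su$ is finite everywhere. From $t_1$ onwards, let the store copy a best grid strategy for $s'$, omitting discharges whenever it is empty. This is admissible, since its level never exceeds that of the copied strategy, and it omits at most $M$ units of energy. Hence
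\[
U_\su(s)\geq U_\su(s')-(t_1+M)\max p .
\]
A signature thus has polynomially many entries. Each is $-\infty$ or a polynomially bounded multiple of a fixed number whose reciprocal is polynomially bounded. The number of signatures is at most some computable $S_0\leq2^{\mathrm{poly}(K)}$.

Let $\nu$ be the number of states in $m_0^{-1}\Z^2$, which is polynomial in $K$. If $\sa\su$ is inconclusive, Lemma~\ref{grid} gives, for each such state $s$, a word $\sv_s$ with $s\notin O(\sa\su\sv_s)$. Let $\pi(\su')$ be the list of the signatures of the words $\su'\sv_s$. By Lemma~\ref{grid} again, this summary meets the hypothesis of Lemma~\ref{pump}. A finite horizon is therefore at most $S_0^\nu+1\leq2^{\mathrm{poly}(K)}$.

Each $\sv_s$ may be taken to have length less than $S_0$. By Lemma~\ref{half} with the unit $1/m_0$, membership of $s$ in $O(\sa\su\sv_s)$ is decided by finitely many linear programs. So conclusiveness is decidable, and $H(\mathcal P)$ is computable.
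\end{proof}

\section{An illustrative example}
The construction needs no extreme prices. Take $w_1=1$ and $w_2=0.5$, as in one of the examples of \cite{FMW}, with $q^+=1$, $q^-=2$ and $\tau=1$. The choices $\mu_-=0.6$, $\mu_+=0.8$ and $g=0.2$ in (\ref{prices}) give the five prices
\[
0.4,\qquad0.6,\qquad1,\qquad1.4,\qquad1.8 .
\]
Consider a noon turn with slots $[0,0.1]$ and $[1,1.1]$. A perfect strategy which arrives at a distance $d\leq0.1$ below capacity becomes full at time $d$. It may discharge only from time $1+d$, so it leaves at a distance $0.2-2d$ below capacity.

Two perfect strategies which arrive at different levels are thus both full at noon, yet they leave twice as far apart as they arrived. While the store is full, the difference is held in the time which remains before it may switch. With equal ratings the difference would only change sign, which is the reason behind Lemma~\ref{half}. With unequal ratings it can be scaled up and down without limit, and so can serve as a counter.

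\section{Conclusions}
For stores with rational data, round-trip losses and no leakage, we have classified the longest finite forecast horizon over finite menus of positive tariffs. Any positive switching time raises it from polynomial to at least exponential. If the power ratings also differ, there is no computable bound and no test for conclusive forecasts. Daily full cycles and a known reference price do not prevent this. A general localization theorem for the switching model of \cite{FMW} must therefore make further assumptions on the prices.

These are worst-case statements about exact optimality. The tariffs contain finely timed price changes, the loss from a wrong first decision may be very small, and the undecidability proofs use the restriction of future prices to the menu. We have not treated leakage, approximately optimal decisions or random prices.

\begin{thebibliography}{99}
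\bibitem{CFGZ} J.~Cruise, L.~Flatley, R.~Gibbens, S.~Zachary: \textit{Optimal control of storage incorporating market impact and with energy applications,} arXiv:1406.3653

\bibitem{Prat} E.~Prat, R.M.~Lusby, J.M.~Morales, S.~Pineda, P.~Pinson: \textit{How long is long enough? Finite-horizon approximation of energy storage scheduling problems,} arXiv:2411.17463

\bibitem{FMW} L.~Flatley, R.S.~MacKay, M.~Waterson: \textit{Optimal strategies for operating energy storage in an arbitrage market,} arXiv:1412.0829

\bibitem{BS} C.~B\`es, S.P.~Sethi: \textit{Concepts of forecast and decision horizons: applications to dynamic stochastic optimization problems,} Mathematics of Operations Research, 13(2) (1988), pp295--310

\bibitem{CHS} S.~Chand, V.N.~Hsu, S.~Sethi: \textit{Forecast, solution, and rolling horizons in operations management problems: a classified bibliography,} Manufacturing \& Service Operations Management, 4(1) (2002), pp25--43

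\bibitem{DGNS} M.~Dawande, S.~Gavirneni, S.~Naranpanawe, S.~Sethi: \textit{Forecast horizons for a class of dynamic lot-size problems under discrete future demand,} Operations Research, 55(4) (2007)

\bibitem{KZ} F.~Klein, M.~Zimmermann: \textit{How much lookahead is needed to win infinite games?} arXiv:1412.3701

\bibitem{FLZ} W.~Fridman, C.~L\"oding, M.~Zimmermann: \textit{Degrees of lookahead in context-free infinite games,} Proceedings of CSL (2011)

\bibitem{BFLMS} P.~Bouyer, U.~Fahrenberg, K.G.~Larsen, N.~Markey, J.~Srba: \textit{Infinite runs in weighted timed automata with energy constraints,} Proceedings of FORMATS (2008)

\bibitem{BLM} P.~Bouyer, K.G.~Larsen, N.~Markey: \textit{Model checking one-clock priced timed automata,} arXiv:0805.1457

\bibitem{Min} M.L.~Minsky: \textit{Computation: Finite and Infinite Machines,} Prentice-Hall, 1967
\end{thebibliography}
\end{document}
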